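\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{openq}{Open Question}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal T}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\E}{\mathcal E}
\newcommand{\op}{^{\otimes p}}
\newcommand{\om}{^{\otimes p-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}

\title{The Price of Exact Orthogonality\\ in Greedy Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
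Constrained deflation decomposes a noisy orthogonally decomposable symmetric tensor by successive rank-one approximations, each nearly orthogonal to the earlier ones. Its error is linear in the noise level $\eps$, uniformly in the dimension $n$. We determine what happens when the approximations must be exactly orthogonal. For every spectrum, the noise tolerance is then of order $(\sum_i\lambda_i^{-2})^{-1/2}$. Beyond this level the method remains stable uniformly in $n$, but only in a H\"older sense. For eigenvalues of magnitude in a bounded interval $[1,\kappa]$, the worst-case mean squared error is of order $\eps^2$ when $n\eps^2$ is small, and of order $\eps\sqrt{\eps+\kappa-1}$ when $n\eps^2$ is large. Hence, for tensors of every order $p\ge3$, the sharp dimension-free H\"older exponent is $3/4$ for equal eigenvalues and $1/2$ for fixed $\kappa>1$.
\end{abstract}

\noindent\textbf{Key words.} tensor decomposition, orthogonally decomposable tensor, deflation, perturbation analysis, H\"older stability

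\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15A69, 62H25

\section{Introduction}
Fix an order $p\ge3$. A tensor $\T\in\bigotimes^p\R^n$ is \emph{symmetrically orthogonally decomposable (SOD)} if
\begin{equation}\label{eq:sod}
\T=\sum_{i=1}^n\lambda_i\bm v_i\op
\end{equation}
for an orthonormal basis $\bm v_1,\dots,\bm v_n$ of eigenvectors and real eigenvalues $\lambda_i$, which we take to be nonzero. In independent component analysis (ICA) and in the estimation of latent variable models \cite{AGHKT}, one must recover these pairs from $\hT=\T+\E$, where $\E$ is a symmetric error tensor. Greedy methods find one pair at a time by rank-one approximation. They differ in how they avoid finding the same pair again.

\paragraph{Constrained deflation.}
Mu, Hsu and Goldfarb \cite{MHG17} require each new vector to have inner product at most $\theta$ in absolute value with every earlier one. They obtain error bounds that are linear in $\|\E\|$ and independent of $n$. The slack $\theta>0$ is essential to their proof, because it keeps the undiscovered eigenvectors feasible. Their admissible noise level is proportional to $\theta^2$.

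\paragraph{Orthogonal deflation.}
Setting $\theta=0$ gives Algorithm~\ref{alg:od}. This form of deflation has no parameter, returns an SOD tensor, and needs no inequality constraints. It is a symmetric version of the greedy orthogonal decomposition of Kolda \cite{Kolda}, and it is the customary deflation in ICA \cite{DL,Hyv}.

\begin{algorithm}[ht]
\caption{Successive Rank-One Approximation with Orthogonal Deflation (SROAwOD)}
\label{alg:od}
\begin{algorithmic}[1]
\renewcommand\algorithmicrequire{\textbf{input}}
\REQUIRE a symmetric tensor $\hT\in\bigotimes^p\R^n$.
\FOR{$k=1$ to $n$}
\STATE $(\hat\lambda_k,\bm x_k)\in\argmin\big\{\|\hT-\lambda\bm x\op\|_F:\ \lambda\in\R,\ \|\bm x\|=1,\ \bm x\perp\bm x_1,\dots,\bm x_{k-1}\big\}$.
\ENDFOR
\RETURN $\{(\hat\lambda_k,\bm x_k)\}_{k=1}^n$.
\end{algorithmic}
\end{algorithm}

The theorem of \cite{MHG17} gives no information about this algorithm on noisy input. The second experiment of that paper compares $\theta=0$ with $\theta=1/2$ on $5\times5\times5$ tensors, reports that slack helps, and attributes this to errors created by strict orthogonality. We ask how large those errors can be.

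\begin{problem}\label{prob}
How much accuracy is lost by removing the slack from constrained deflation? In particular, does any guarantee survive that is uniform in the dimension?
\end{problem}

We answer Problem~\ref{prob} up to constant factors. Suppose that $1\le|\lambda_i|\le\kappa$ with $\kappa$ bounded, and that $\|\E\|\le\eps$ is small. The worst-case root mean square errors of the computed vectors have the following orders.
\begin{center}
\begin{tabular}{l|cc}
 & $n\eps^2$ small & $n\eps^2$ large\\ \hline
slack $\theta=1/(2\kappa)$, from \cite{MHG17} & $\eps$ & $\eps$\\
no slack, $\kappa=1$ & $\eps$ & $\eps^{3/4}$\\
no slack, fixed $\kappa>1$ & $\eps$ & $\eps^{1/2}$
\end{tabular}
\end{center}
So a dimension-free guarantee survives, but it is not linear. The transition is abrupt. For fixed $\kappa>1$, raising $\eps$ by a constant factor across $n^{-1/2}$ raises the total squared error from $O(1)$ to order $\sqrt n$. The reason is that many small early errors can combine to delete one direction exactly. The deleted direction then distorts a long sequence of later steps, by much more than the noise does.

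\paragraph{Organization.}
Section~\ref{sec:not} fixes notation and relates several measures of error. Section~\ref{sec:rev} reviews earlier guarantees. Section~\ref{sec:main} states and proves our results.

\section{Notation}\label{sec:not}

\paragraph{Tensors.}
For a symmetric tensor $\mathcal A$, viewed as a multilinear form, we write $\mathcal A\bm y\op=\mathcal A(\bm y,\dots,\bm y)$ and $\mathcal A\bm y\om=\mathcal A(\bm y,\dots,\bm y,\cdot)\in\R^n$. The Frobenius norm is $\|\mathcal A\|_F$. The operator norm $\|\mathcal A\|$ is the maximum of the form over $p$-tuples of unit vectors, and it equals $\max_{\|\bm y\|=1}|\mathcal A\bm y\op|$ by Banach's theorem \cite{Banach}. For $\bm y,\bm z$ in the unit ball,
\begin{equation}\label{eq:lip}
\|\mathcal A\bm y\om\|\le\|\mathcal A\|,\qquad
|\mathcal A\bm y\op-\mathcal A\bm z\op|\le p\|\mathcal A\|\,\|\bm y-\bm z\|.
\end{equation}
If symmetric tensors are supported on mutually orthogonal subspaces, the operator norm of their sum is the largest of their operator norms.

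\paragraph{Runs of the algorithm.}
Throughout, $\hT=\T+\E$ with $\T$ as in \eqref{eq:sod} and $\|\E\|\le\eps$. Put $a_i=|\lambda_i|$, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest $a_i$. A \emph{run} is an output of Algorithm~\ref{alg:od}, with ties broken arbitrarily. Coordinates are $y_i=\ip{\bm y}{\bm v_i}$ and $x_{ki}=\ip{\bm x_k}{\bm v_i}$, so $(x_{ki})$ is an orthogonal matrix.

Let $f(\bm y)=\hT\bm y\op$, let $W_k=\{\bm x_1,\dots,\bm x_{k-1}\}^\perp$, and let $P_k$ be the orthogonal projector onto $W_k$. Then $\bm x_k$ maximizes $|f|$ on the unit sphere of $W_k$, and $\hat\lambda_k=f(\bm x_k)$. The values $\mu_k=|\hat\lambda_k|$ are nonincreasing.

We use two tools from \cite{MHG15,MHG17}. First, since $p\ge3$, every unit vector satisfies
\begin{equation}\label{eq:loc}
|f(\bm y)|\le\eps+\max_i a_i|y_i|.
\end{equation}
Second, first-order optimality gives $P_k\hT\bm x_k\om=\hat\lambda_k\bm x_k$. Hence $P_l\hT\bm x_k\om=0$ for \emph{every} $l>k$. Isolating the $i$th term of $\T\bm x_k\om$ yields
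\begin{equation}\label{eq:stat}
a_i|x_{ki}|^{p-1}\|P_l\bm v_i\|\le\eps+(1-x_{ki}^2)\max_j a_j\|P_l\bm v_j\|\qquad(l>k).
\end{equation}

\paragraph{Measures of error.}
Define
\[
s_k=1-\max_i x_{ki}^2,\qquad S=\sum_{k=1}^n s_k,\qquad
R=\Big\|\T-\sum_{k=1}^n\hat\lambda_k\bm x_k\op\Big\|_F .
\]
Thus $s_k$ is the squared sine of the angle between $\bm x_k$ and the nearest eigenvector, and $R$ is the criterion of the second experiment in \cite{MHG17}. The tensors $\bm x_k\op$ are orthonormal, so
\begin{equation}\label{eq:R}
R^2=\sum_i a_i^2-\sum_k(\T\bm x_k\op)^2+\sum_k(\E\bm x_k\op)^2 .
\end{equation}

\begin{lemma}\label{lem:err}
There is a permutation $\pi$ with $s_k\le\min_\pm\|\bm x_k\pm\bm v_{\pi(k)}\|^2\le4s_k$ for all $k$. Moreover,
\[
\lambda_{\min}^2S\le R^2\le(p+3)\lambda_{\max}^2S+n\eps^2 .
\]
\end{lemma}

\begin{proof}
Outputs with $s_k<1/2$ have distinct nearest eigenvectors. Match them to these, and match the others arbitrarily. The first claim follows from $\min_\pm\|\bm x_k\pm\bm v_i\|^2=2(1-|x_{ki}|)$.

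Put $c_k=\sum_ia_i^2x_{ki}^2\ge\lambda_{\min}^2$, so that $\sum_kc_k=\sum_ia_i^2$. By Cauchy--Schwarz, $(\T\bm x_k\op)^2\le c_k\sum_ix_{ki}^4\le c_k(1-s_k)$. With \eqref{eq:R}, this gives the lower bound. If $\bm v_i$ is nearest to $\bm x_k$, then $c_k\le a_i^2+\lambda_{\max}^2s_k$ and $|\T\bm x_k\op|\ge a_i-(p/2+1)\lambda_{\max}s_k$. Hence $c_k-(\T\bm x_k\op)^2\le(p+3)\lambda_{\max}^2s_k$, which gives the upper bound.
\end{proof}

\section{Review of earlier guarantees}\label{sec:rev}
Residual deflation subtracts each rank-one approximation from the tensor. It is exact without noise \cite{ZG}, and its errors are linear in $\eps$ when $\eps\le c_p\lambda_{\min}n^{-1/(p-1)}$ \cite{MHG15}. For constrained deflation, the restriction involving $n$ disappears.

\begin{theorem}[{\cite[Theorem 4.1]{MHG17}}]\label{thm:mhg}
Let $\kappa=\lambda_{\max}/\lambda_{\min}$, $0<\theta\le1/(2\kappa)$ and $\eps\le\theta^2\lambda_{\min}/12.5$. Up to signs and a permutation, constrained deflation with slack $\theta$ recovers each $\lambda_i$ within $\eps$ and each $\bm v_i$ within $(6.2+4\kappa)\eps/|\lambda_i|$.
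\end{theorem}

Auddy and Yuan \cite{AY} prove that any orthogonally decomposable tensor within $O(\eps)$ of $\hT$ in operator norm has vectors accurate to $O(\eps/|\lambda_i|)$, with absolute constants. Thus exact orthogonality by itself costs nothing. The loss that we find comes from imposing it greedily. Their later analysis of deflation \cite{AY25} concerns subtraction, under further assumptions on the noise. Belkin, Rademacher and Voss \cite{BRV} analyze a gradient iteration for orthogonally decomposable functions, with bounds polynomial in the dimension.

It is well known in ICA that orthogonal deflation passes errors from early components to later ones. The first-order effect is computed in fixed dimension in, for example, \cite{Ollila,VNO}. We know of no earlier sharp noise threshold for Algorithm~\ref{alg:od}, and of no bound on its error that is uniform in $n$ for fixed $\eps$.

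\section{SROAwOD}\label{sec:main}
Our first result locates the noise tolerance for each individual spectrum. Put
\[
\sigma=\Big(\sum_{i=1}^n\lambda_i^{-2}\Big)^{-1/2}.
\]

\begin{theorem}\label{thm:thr}
\textup{(a)} If $\eps\le\sigma/(300p^2)$, then for every run there is a permutation $\pi$ such that, for all $k$, the eigenvector nearest to $\bm x_k$ is $\bm v_{\pi(k)}$ and
\[
\sum_{j\le k}s_j\le48\eps^2\sum_{j\le k}\lambda_{\pi(j)}^{-2},\qquad
\big||\hat\lambda_k|-|\lambda_{\pi(k)}|\big|\le\eps+(p/2+2)|\lambda_{\pi(k)}|s_k .
\]
Furthermore, $R\le11\sqrt{pn}\,\eps$.

\textup{(b)} For every $\T$ there is a symmetric $\E$ with $\|\E\|\le p\sigma$ such that $\hat\lambda_n=0$ in every run.
\end{theorem}

The ratio $\lambda_{\max}/\lambda_{\min}$ plays no role here. For geometrically decaying eigenvalues, the tolerance is a constant multiple of $\lambda_{\min}$, which is exponentially larger in $n$ than what Theorem~\ref{thm:mhg} allows. For comparable eigenvalues it is of order $\lambda_{\min}/\sqrt n$. The next two theorems are our main results and describe what happens above that level.

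\begin{theorem}\label{thm:up}
For each $K\ge1$ there is $C=C(p,K)$ with the following property. If $1\le|\lambda_i|\le\kappa\le K$ for all $i$, then for all $n$ and $\eps$, every run satisfies
\[
\frac1n\sum_{k=1}^ns_k\le C\eps\sqrt{\eps+\kappa-1},\qquad
\frac1n\sum_{k=1}^ns_k^2\le C\eps^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:low}
There are $c,C>0$, depending only on $p$, with the following property. For all $\kappa\ge1$, $0<\eps\le1$ and $n\ge C/\eps^2$, there are an SOD tensor $\T$ with eigenvalues in $[1,\kappa]$ and a symmetric $\E$ with $\|\E\|\le\eps$ such that, in every run, at least $n/8$ outputs satisfy
\[
s_k\ge c\,\eps\sqrt{\eps+\min\{\kappa-1,1\}} .
\]
\end{theorem}

Let $\Delta(n,\eps,\kappa)$ be the supremum of $S/n$ over all $\T$ with $1\le|\lambda_i|\le\kappa$, all $\|\E\|\le\eps$, and all runs.

\begin{corollary}\label{cor:main}
There are $c,C>0$, depending only on $p$, such that for $n\ge2$, $0<\eps\le1$ and $1\le\kappa\le K$,
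\[
\Delta(n,\eps,\kappa)\asymp
\begin{cases}
\eps^2&\text{if }n\eps^2\le c,\\
\eps\sqrt{\eps+\kappa-1}&\text{if }n\eps^2\ge C,
\end{cases}
\]
with implied constants depending only on $p$ and $K$. The worst-case value of $R^2/n$ has the same orders.
\end{corollary}

\begin{proof}
The second line is Theorems~\ref{thm:up} and~\ref{thm:low}. The upper bound in the first line is Theorem~\ref{thm:thr}(a), since $\sigma\ge n^{-1/2}$. For the lower bound, take all $\lambda_i=1$ and form $\hT$ by rotating $\lfloor n/2\rfloor$ disjoint pairs of eigenvectors through the angle $\eps/(2p)$. Then $\|\E\|\le\eps$ by \eqref{eq:lip}, and the algorithm returns the rotated basis. Lemma~\ref{lem:err} transfers the bounds to $R$.
\end{proof}

We make two remarks. First, the loss in Theorem~\ref{thm:low} affects a fixed fraction of all outputs. It is not caused by a few outliers, since Theorem~\ref{thm:up} allows only $O(n\eps^2)$ outputs with $s_k\ge1/2$.

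Second, on each instance of Theorem~\ref{thm:low} the conclusion persists, with $c$ halved, for all sufficiently small slack $\theta>0$. Indeed, consider a convergent sequence of outputs with $\theta\to0$. Every unit vector orthogonal to the first $k-1$ limit vectors is a limit of vectors feasible at step $k$. So the limit is a run of Algorithm~\ref{alg:od}, and compactness gives the claim.

The three theorems are proved in subsections \ref{ss:thr}--\ref{ss:low}. Subsection~\ref{ss:fix} shows how to regain the linear rate.

\subsection{Proof of Theorem \ref{thm:thr}}\label{ss:thr}
For (a), put $\tau=1/(300p^2)$, so that $\eps\le\tau\sigma\le\tau\lambda_{\min}$. We renumber the eigenpairs as the run proceeds, so that $\pi$ is the identity, and we choose the signs of the outputs freely. Write
\[
A_k=\max_{i\ge k}a_i,\qquad S_k=\sum_{j\le k}s_j,\qquad
\rho_k^2=\eps^2\sum_{j\le k}a_j^{-2}\le\tau^2,\qquad r_k=\|P_{k+1}\bm v_k\|.
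\]
We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
x_{kk}\ge1-2p\tau,\qquad a_k\ge(1-2p\tau)A_k,\qquad
r_k\le\frac{2\eps}{a_k}+4s_k,\qquad S_k\le48\rho_k^2 .
\end{equation}
Assume \eqref{eq:ind} for all earlier steps. In particular, $S_{k-1}\le\tau$.

We first show that components already found cannot compete again, however large their eigenvalues are. Put $b_i=a_i\|P_k\bm v_i\|$ and $\beta=\max_{j<k}b_j$, with $\beta=0$ if $k=1$. Apply \eqref{eq:stat} to the step $j<k$ that attains $\beta$, with $i=j$ and $l=k$. This gives
\[
(1-p\tau/2)\beta\le\eps+\tau\max\{\beta,A_k\}\le2\tau A_k+\tau\beta,
\]
so $\beta\le4\tau A_k$. Consequently every unit $\bm y\in W_k$ satisfies
\begin{equation}\label{eq:b}
a_i|y_i|\le b_i\le A_k\quad\text{for all }i,\qquad a_j|y_j|\le4\tau A_k\quad\text{for }j<k .
\end{equation}

Next choose $i\ge k$ with $a_i=A_k$, and let $\bm y=P_k\bm v_i/\|P_k\bm v_i\|$. Then $1-y_i^2=\sum_{j<k}x_{ji}^2\le S_{k-1}\le\tau$. By \eqref{eq:b},
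\[
\mu_k\ge|f(\bm y)|\ge A_k(1-p\tau/2)-A_k\tau-\eps .
\]
By \eqref{eq:loc}, some index $i$ has $a_i|x_{ki}|\ge A_k(1-(p/2+3)\tau)\ge A_k(1-2p\tau)$. By \eqref{eq:b} this index is at least $k$, and we renumber it as $k$. This proves the first two claims of \eqref{eq:ind}, and shows that $s_k=1-x_{kk}^2\le4p\tau$.

Now \eqref{eq:stat} with $i=k$ and $l=k+1$ gives $a_kx_{kk}^{p-1}r_k\le\eps+s_kA_k$. Since $x_{kk}^{p-1}\ge1/2$ and $A_k\le2a_k$, the third claim follows.

For the last claim we use orthogonality. We have $r_j^2=\sum_{l>j}x_{lj}^2$, and therefore $s_j=r_j^2+\sum_{l<j}x_{lj}^2$ for $j\le k$. For $l<j\le k$,
\[
0=\ip{\bm x_l}{\bm x_j}=x_{lj}+x_{jl}+\ip{\bm x_l-\bm v_l}{\bm x_j-\bm v_j}.
\]
As $\|\bm x_j-\bm v_j\|^2\le2s_j$, this implies $x_{lj}^2\le2x_{jl}^2+8s_ls_j$. Summing, we obtain
\[
S_k\le3\sum_{j\le k}r_j^2+4S_k^2\le24\rho_k^2+100S_k^2 .
\]
We already know that $S_k\le(4p+1)\tau\le1/200$. Hence $S_k\le48\rho_k^2$, and the induction is complete.

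By \eqref{eq:b} and $A_k\le2a_k$, we have $\big||\T\bm x_k\op|-a_k\big|\le(p/2+2)a_ks_k$. This gives the eigenvalue bound, and with \eqref{eq:R} it gives $R^2\le(p+4)\sum_ka_k^2s_k+n\eps^2$. The sequence $A_k$ is nonincreasing, so summation by parts in $S_k\le48\rho_k^2$ shows that
\[
\sum_ka_k^2s_k\le\sum_kA_k^2s_k\le48\eps^2\sum_kA_k^2/a_k^2\le49n\eps^2 .
\]
Thus $R^2\le(49p+197)n\eps^2\le121pn\eps^2$.

For (b), take the unit vector $\bm d=\sigma\sum_i\lambda_i^{-1}\bm v_i$. The tensor $\T(\bm d,\cdot,\dots,\cdot)=\sigma\sum_i\bm v_i\om$ has operator norm $\sigma$; compare \cite[Proposition 2.3]{AY} for equal eigenvalues. Let $\hT$ be the projection of $\T$ onto $\bm d^\perp$ in all $p$ modes. Projecting one mode at a time shows that $\|\hT-\T\|\le p\sigma$. Whenever $\bm d\in W_k$, first-order optimality gives $\hat\lambda_k\ip{\bm x_k}{\bm d}=\ip{\hT\bm x_k\om}{\bm d}=0$. If every $\hat\lambda_k$ were nonzero, $\bm d$ would be orthogonal to a basis of $\R^n$. Hence $\mu_n=0$. \qed

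\subsection{Proof of Theorem \ref{thm:up}}\label{ss:up}
Above the threshold, individual steps can fail completely, so an induction like \eqref{eq:ind} is not available. We instead follow the run as the objective value falls through a level $t$. We track the total mass that has been projected out of the eigenvectors not yet found, and show that it stays $O(n\eps^2)$.

In this proof, $C$ denotes constants depending only on $p$ and $K$. Put $s_*=1/(16K^2)$. We may assume $0<\eps\le s_*/8$, since the claims are trivial for larger $\eps$ and follow from Theorem~\ref{thm:thr} for $\eps=0$.

Let $h_i=|f(\bm v_i)|$, so that $1-\eps\le h_i\le\kappa+\eps$. For a unit vector $\bm y$ with $s=1-y_i^2$, \eqref{eq:lip} gives
\[
|f(\bm y)-y_i^pf(\bm v_i)|\le Ks^{3/2}+p\eps\sqrt s .
\]
We have $1-ps/2\le|y_i|^p\le1-s$ and $p\eps\sqrt s\le s/4+p^2\eps^2$. Therefore
\begin{align}
|f(\bm y)|&\ge h_i-C(s+\eps^2),\label{eq:lo}\\
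|f(\bm y)|&\le h_i-s/4+p^2\eps^2\qquad\text{if }s\le s_* .\label{eq:hi}
\end{align}

Call step $k$ \emph{good} if $s_k<s_*$, and \emph{bad} otherwise. For a good step, let $i(k)$ be the index of the nearest eigenvector. These indices are distinct. Set $\ell_i=\mu_k$ if $i=i(k)$ for a good step $k$, and $\ell_i=0$ otherwise.

For $t\ge1/2$, the set $I(t)=\{k:\mu_k>t\}$ is an initial segment of the run. Let $P(t)=P_{|I(t)|+1}$, let $B(t)$ be the number of bad steps in $I(t)$, and define
\[
\delta_i(t)=1-\|P(t)\bm v_i\|^2,\qquad
D(t)=\sum_{i:\,\ell_i\le t}\delta_i(t),\qquad
\Psi(t)=\sum_i\big(h_i-\max\{\ell_i,t\}\big)_+^2 .
\]
We now prove three inequalities that together bound $\Psi$ by its own integral.

\paragraph{A component that is passed over has lost mass.}
If $P(t)\bm v_i\neq0$, its normalization $\bm y$ satisfies $|f(\bm y)|\le t$ and $1-y_i^2=\delta_i(t)$. So \eqref{eq:lo} gives $h_i-t\le C(\delta_i(t)+\eps^2)$. The same bound is trivial if $P(t)\bm v_i=0$. Hence
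\begin{equation}\label{eq:one}
H(t):=\sum_{i:\,\ell_i\le t}(h_i-t)_+\le C\big(D(t)+n\eps^2\big).
\end{equation}

\paragraph{Lost mass is quadratic in the $s_k$.}
We have $\sum_i\delta_i(t)=|I(t)|$. The indices with $\ell_i>t$ are exactly the $i(k)$ for good $k\in I(t)$. Therefore
\[
D(t)=B(t)+\sum_{\text{good }k\in I(t)}\|P(t)\bm v_{i(k)}\|^2 .
\]
By \eqref{eq:stat}, each norm in this sum is at most $C(\eps+s_k)$. Each bad step has $1\le s_k^2/s_*^2$. Thus
\begin{equation}\label{eq:two}
D(t)\le C\Big(n\eps^2+\sum_{k\in I(t)}s_k^2\Big).
\end{equation}

\paragraph{An inaccurate step forces a drop in the objective.}
For a good step $k$ with $i=i(k)$, \eqref{eq:hi} gives
\begin{equation}\label{eq:good}
s_k\le4(h_i-\ell_i)_++4p^2\eps^2 .
\end{equation}
For a bad step $k\in I(t)$, use \eqref{eq:loc} to choose $i$ with $a_i|x_{ki}|\ge\mu_k-\eps\ge1/4$, and charge the step to $i$. Then $x_{ki}^2\ge s_*$, so each index is charged at most $1/s_*$ times. Also, $i$ cannot equal $i(k')$ for a good step $k'$, because then $x_{ki}^2\le s_{k'}<s_*$. So $\ell_i=0$. Finally, $|x_{ki}|\le\sqrt{1-s_*}\le1-s_*/2$ and $a_i\ge1$, whence
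\[
h_i\ge a_i-\eps\ge\mu_k+s_*/2-2\eps\ge t+s_*/4 .
\]
Every charged index therefore contributes at least $s_*^2/16$ to $\Psi(t)$, and $B(t)\le C\Psi(t)$. Combining this with \eqref{eq:good}, we get
\begin{equation}\label{eq:three}
\sum_{k\in I(t)}s_k^2\le C\big(\Psi(t)+n\eps^2\big).
\end{equation}

\paragraph{Closing the estimates.}
Integrating the definition of $H$ term by term gives
\begin{equation}\label{eq:int}
\Psi(t)=2\int_t^{\kappa+\eps}H(u)\,du\qquad(1/2\le t\le\kappa+\eps).
\end{equation}
By \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}, we have $H\le C(\Psi+n\eps^2)$. Gr\"onwall's inequality, applied downward from $t=\kappa+\eps$, now yields
\begin{equation}\label{eq:gron}
\Psi(t)+H(t)+B(t)\le Cn\eps^2\qquad(t\ge1/2).
\end{equation}
Since $h_i\ge1-\eps$ for all $i$, the bound on $H$ implies
\begin{equation}\label{eq:count}
\#\{i:\ell_i\le t\}\le\frac{Cn\eps^2}{1-\eps-t}\qquad(1/2\le t<1-\eps).
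\end{equation}
The number of steps that are bad or lie outside $I(1/2)$ equals $\#\{i:\ell_i\le1/2\}$, which is at most $Cn\eps^2$. Together with \eqref{eq:three} and \eqref{eq:gron}, this proves $\sum_ks_k^2\le Cn\eps^2$.

For the other bound, put $t_0=1-2\eps$. The preceding count and \eqref{eq:good} give
\begin{align*}
S&\le Cn\eps^2+4\sum_i\big(h_i-\max\{\ell_i,1/2\}\big)_+\\
&\le Cn\eps^2+4\sum_i\big(h_i-\max\{\ell_i,t_0\}\big)_++4\int_{1/2}^{t_0}\#\{i:\ell_i\le t\}\,dt\\
&\le Cn\eps^2+4\sqrt{n\Psi(t_0)}+Cn\eps^2\log(1/\eps),
\end{align*}
where the last line uses Cauchy--Schwarz and \eqref{eq:count}. By \eqref{eq:int} and \eqref{eq:gron}, $\Psi(t_0)\le Cn\eps^2(\kappa-1+3\eps)$. The other two terms are at most $Cn\eps^{3/2}$. This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{ss:low}
The example has two phases. In the first, $m$ outputs, each with error $O(m^{-1/2})$, together span a prescribed direction $\bm w_1$ in a second group of coordinates. In the second, orthogonality to $\bm w_1$ distorts the next output by a squared error of about $\eta$. Removing that output leaves a shifted copy of the same constraint, so the error repeats. Keeping the outputs in this order requires the eigenvalues to fall by about $\eta^2$ per step. A total fall of $\gamma$ over $m$ steps thus sustains $\eta\asymp\sqrt{\gamma/m}$.

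The rotation in the first phase is a symmetric form of an example that Auddy and Yuan \cite[eq.~(15)]{AY} use to compare tensor and matrix norms. The vectors in the second phase are rows of a generalized Helmert matrix \cite{Lan}. Using a slight grading to dictate a greedy order is familiar from Kahan's example for pivoted QR \cite{Kahan}.

We first need a local uniqueness statement.

\begin{lemma}\label{lem:uniq}
There is $c_1=c_1(p)\in(0,1/4)$ with the following property. Suppose that all $\lambda_i\in[1,2]$ and $\|\E\|\le c_1$. Let $\bm x\ne\bm y$ be unit vectors in a subspace $V$, both within distance $c_1$ of the same $\bm v_i$. If $\bm x$ is a critical point of $f$ on the unit sphere of $V$, then $0<f(\bm y)<f(\bm x)$.
\end{lemma}

\begin{proof}
Write $\bm y=\bm x\cos\phi+\bm z\sin\phi$, where $\bm z\in V$ is a unit vector orthogonal to $\bm x$ and $0<\phi\le4c_1$. Put $g(t)=f(\bm x\cos t+\bm z\sin t)$. Then $g'(0)=0$ and
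\[
g''(0)=p(p-1)\hT(\bm x,\dots,\bm x,\bm z,\bm z)-pf(\bm x).
\]
Here $f(\bm x)=\lambda_i+O(c_1)$. Since $p\ge3$ and $|z_i|\le c_1$, we also have $\hT(\bm x,\dots,\bm x,\bm z,\bm z)=\lambda_iz_i^2+O(c_1)=O(c_1)$. As $\|\hT\|\le3$, the derivative $g'''$ is $O(1)$. All these constants depend only on $p$. For small $c_1$ it follows that $g''<0$ on $[0,\phi]$, and that $f(\bm y)=\lambda_i+O(c_1)>0$.
\end{proof}

\begin{proposition}\label{prop:block}
There are $C_0,L,M\ge1$, depending only on $p$, with the following property. If $m$ is even and $M/\sqrt m\le\gamma\le1$, then there are an SOD tensor $\T$ on $\R^{2m}$ with eigenvalues in $[1,1+\gamma]$ and a symmetric $\E$ with $\|\E\|\le C_0/\sqrt m$ such that every run satisfies
\[
\mu_k>0\quad\text{and}\quad s_k\ge\sqrt{\gamma/(Lm)}\qquad\text{for }m<k\le3m/2 .
\]
\end{proposition}

\begin{proof}
Below, $C$ denotes constants that depend on $p$ but not on $L$ or $M$. We choose $L$ large, and then $M$ large in terms of $L$. Put $\eta=\sqrt{\gamma/(Lm)}$. Since $\sqrt m\ge M$, we may assume that $\eta\le m^{-1/2}$ is as small as needed and that $m\eta\ge M/\sqrt L\ge2$.

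Let $\bm e_1',\dots,\bm e_m',\bm e_1,\dots,\bm e_m$ be an orthonormal basis. In this proof, $y_j$ means $\ip{\bm y}{\bm e_j}$. Define
\[
\T=\Lambda\sum_{i=1}^m(\bm e_i')\op+\sum_{j=1}^m\lambda_j\bm e_j\op,\qquad
\Lambda=1+\gamma,\qquad\lambda_j=1+\frac{\gamma(m-j)}{2m}.
\]
Thus $\Lambda-\lambda_j\ge\gamma/2$ and $\lambda_j-\lambda_{j+1}=L\eta^2/2$.

\paragraph{The intended outputs.}
For $k\le m/2+1$, let $\bm w_k$ be the normalization of $\sum_{j\ge k}(1-\eta)^{j/2}\bm e_j$. For $j\ge k$ put
\[
\alpha_{kj}=\ip{\bm w_k}{\bm e_j}^2=\frac{\eta(1-\eta)^{j-k}}{1-(1-\eta)^{m-k+1}} .
\]
Since $(1-\eta)^{m/2}\le1/2$, we have
\begin{equation}\label{eq:alpha}
\eta\le\alpha_{kk}\le2\eta,\qquad0\le\alpha_{kk}-\alpha_{kj}\le2\eta^2(j-k).
\end{equation}
Set
\[
\bm d=m^{-1/2}\sum_i\bm e_i',\qquad\bm z_i=\bm e_i'+m^{-1/2}(\bm w_1-\bm d),\qquad
V_k=\spn\{\bm d\}\oplus\big(\spn\{\bm e_j:j\ge k\}\cap\bm w_k^\perp\big).
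\]
A direct calculation shows that the $\bm z_i$ are orthonormal. Their sum is $\sqrt m\,\bm w_1$, and the orthogonal complement of their span is $V_1$.

Let $Q_k$ be the projector onto $V_k$. For $j\ge k$, let $\bm u_{kj}$ be the normalization of $Q_k\bm e_j=\bm e_j-\sqrt{\alpha_{kj}}\,\bm w_k$. Its $j$th coordinate is $\sqrt{1-\alpha_{kj}}$. Its other coordinates have magnitude at most $4\eta$, and their squares sum to $\alpha_{kj}\le2\eta$. Therefore
\begin{equation}\label{eq:u}
\|\bm u_{kj}-\bm e_j\|\le2\sqrt\eta,\qquad
\sum_{l\ne j}|\ip{\bm u_{kj}}{\bm e_l}|^3\le C\eta^2,\qquad
\sum_{l\ne j}\ip{\bm u_{kj}}{\bm e_l}^4\le C\eta^3 .
\end{equation}
Write $\bm u_k=\bm u_{kk}$ for $k\le m/2$. Then $V_k\cap\bm u_k^\perp=V_k\cap\bm e_k^\perp=V_{k+1}$. In particular, the $\bm z_i$ and the $\bm u_k$ together form an orthonormal family. We will make the algorithm return the $\bm z_i$ in some order, followed by $\bm u_1,\dots,\bm u_{m/2}$, up to signs. By \eqref{eq:alpha}, this gives the claimed bound on $s_k$.

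\paragraph{The perturbation.}
Let $\mathcal F=\Lambda\sum_i\bm z_i\op+\sum_j\lambda_j\bm e_j\op$. For a unit vector $\bm y$, put $\beta_i=\ip{\bm y}{\bm e_i'}$ and $t=\ip{\bm y}{\bm w_1-\bm d}$, so that $|t|\le\sqrt2$. Then
\[
(\mathcal F-\T)\bm y\op=\frac{\Lambda}{\sqrt m}\sum_{l=1}^p\binom plt^l\sum_{i=1}^m\beta_i^{p-l}(m^{-1/2})^{l-1}.
\]
Each inner sum has magnitude at most $1$. This follows from H\"older's inequality, because $\sum_i|\beta_i|^{p-1}\le1$ and $m\cdot m^{-(p-1)/2}\le1$. Hence $\|\mathcal F-\T\|\le C/\sqrt m$.

We next make the intended outputs exactly stationary. Let
\[
\bm g_i'=(I-\bm z_i\bm z_i^\top)\mathcal F\bm z_i\om,\qquad
\bm g_k=Q_{k+1}\mathcal F\bm u_k\om .
\]
Since $\mathcal F\bm z_i\om=\Lambda\bm z_i+m^{-(p-1)/2}\sum_j\lambda_j\ip{\bm w_1}{\bm e_j}^{p-1}\bm e_j$, we have $\|\bm g_i'\|\le2/m$. Since $\bm u_k\perp\bm z_i$ for all $i$ and $Q_{k+1}\bm e_k=0$, \eqref{eq:u} gives $\|\bm g_k\|\le C\eta^{3/2}$. Define a symmetric tensor $\mathcal G$ by
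\[
\mathcal G\bm y\op=-p\sum_{i\le m}\ip{\bm g_i'}{\bm y}\ip{\bm z_i}{\bm y}^{p-1}
-p\sum_{k\le m/2}\ip{\bm g_k}{\bm y}\ip{\bm u_k}{\bm y}^{p-1},
\]
and put $\hT=\mathcal F+\mathcal G$. By Bessel's inequality, $\|\mathcal G\|\le C(1/m+\eta^{3/2})$. Thus $\E=\hT-\T$ satisfies $\|\E\|\le C_0/\sqrt m$.

We have $\bm g_i'\perp\bm z_i$, $\bm g_k\perp\bm u_k$ and $p-1\ge2$. So the gradient of $\mathcal G\bm y\op$ is $-p\bm g_i'$ at $\bm z_i$ and $-p\bm g_k$ at $\bm u_k$. Consequently each $\bm z_i$ is a critical point of $f$ on the whole unit sphere, and each $\bm u_k$ is a critical point on the unit sphere of $V_k$. It remains to prove global optimality.

\paragraph{The first $m$ steps.}
Suppose that the outputs so far are, up to sign, a proper subset of the $\bm z_i$. Let $\bm y$ be the next output. Some $\bm z_i$ is still feasible, so $|f(\bm y)|\ge\Lambda-C/\sqrt m$. For large $M$ we have $C/\sqrt m<\gamma/2$. Then \eqref{eq:loc} forces $|\ip{\bm y}{\bm e_i'}|\ge1-C/\sqrt m$ for some $i$. After a change of sign, both $\bm y$ and $\bm z_i$ lie within $c_1$ of $\bm e_i'$. They are not orthogonal, so $\bm z_i$ has not yet been returned and is feasible. Lemma~\ref{lem:uniq} gives $\bm y=\bm z_i$. After $m$ steps, the feasible subspace is therefore $V_1$.

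\paragraph{The next $m/2$ steps.}
Suppose that the feasible subspace is $V_k$, with $k\le m/2$, and let $\bm y$ be the next output. On $V_k$,
\begin{equation}\label{eq:fV}
f(\bm y)=\sum_{j\ge k}\lambda_jy_j^p-p\sum_{l=k}^{m/2}\ip{\bm g_l}{\bm y}\ip{\bm u_l}{\bm y}^{p-1}.
\end{equation}
The second sum vanishes at $\bm u_k$, so \eqref{eq:u} gives
\begin{equation}\label{eq:fu}
|f(\bm y)|\ge f(\bm u_k)\ge\lambda_k(1-\alpha_{kk})^{p/2}-C\eta^2\ge\lambda_k-C\eta>0 .
\end{equation}
On the other hand, \eqref{eq:fV} gives $|f(\bm y)|\le\lambda_k\max_{j\ge k}|y_j|+C\eta^{3/2}$. After a change of sign, there is thus an index $j\ge k$ with $y_j\ge1-C\eta$. In particular, $\|\bm y-\bm e_j\|\le C\sqrt\eta$. We claim that $j=k$.

We first bound the second sum in \eqref{eq:fV}. Let $\bm u'=\bm u_j$ if $j\le m/2$, and $\bm u'=\bm u_{m/2+1,j}$ otherwise. In both cases, $\|\bm y-\bm u'\|\le C\sqrt\eta$ and $\bm u'\perp\bm u_l$ for every $l\le m/2$ with $l\neq j$. So the terms with $l\ne j$ contribute at most $C\eta^{3/2}\|\bm y-\bm u'\|^2\le C\eta^{5/2}$. If the term $l=j$ is present, then $|\ip{\bm g_j}{\bm y}|=|\ip{\bm g_j}{\bm y-\bm u_j}|\le C\eta^2$. The second sum is therefore at most $C\eta^2$ in magnitude.

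For the first sum, write $\bm y=\bm u_{kj}\cos\phi+\bm z\sin\phi$, where $\bm z\in V_k$ is a unit vector orthogonal to $\bm u_{kj}$ and $0\le\phi\le C\sqrt\eta$. Then $\bm z\perp\bm e_j$, so $y_j=\sqrt{1-\alpha_{kj}}\cos\phi$. By \eqref{eq:u}, $\sum_{l\ne j}|y_l|^p\le C\eta^2+4\sin^3\phi$. Hence, for small $\eta$,
\begin{align*}
|f(\bm y)|&\le\lambda_j(1-\alpha_{kj})^{p/2}(1-\sin^2\phi)+8\sin^3\phi+C\eta^2\\
&\le\lambda_j(1-\alpha_{kj})^{p/2}+C\eta^2 .
\end{align*}
Comparing this with \eqref{eq:fu} and using \eqref{eq:alpha}, we find
\begin{align*}
C\eta^2&\ge\lambda_k(1-\alpha_{kk})^{p/2}-\lambda_j(1-\alpha_{kj})^{p/2}\\
&\ge\tfrac12(\lambda_k-\lambda_j)-p(\alpha_{kk}-\alpha_{kj})\ \ge\ (L/4-2p)(j-k)\eta^2 .
\end{align*}
The constant $C$ does not depend on $L$, so $j=k$ once $L$ is large. Now $\bm y$ and $\bm u_k$ both lie within $c_1$ of $\bm e_k$, and Lemma~\ref{lem:uniq} gives $\bm y=\bm u_k$. The next feasible subspace is $V_{k+1}$, which completes the induction.
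\end{proof}

We can now prove Theorem~\ref{thm:low}. Put $\gamma=\min\{\kappa-1,1/2\}+\eps/2$, and let $m$ be the least even integer with $\sqrt m\ge2\max\{C_0,M\}/\eps$. Then $m\le C/\eps^2$, and Proposition~\ref{prop:block} applies with $\|\E\|\le\eps/2$. Replace every eigenvalue of $\T$ that exceeds $\kappa$ by $\kappa$, and move the difference into $\E$. This leaves $\hT$ and the eigenvectors unchanged. It adds at most $\eps/2$ to $\|\E\|$.

For $n\ge2m$, place $\lfloor n/(2m)\rfloor$ copies of this example on mutually orthogonal subspaces. Give the remaining coordinates eigenvalue $1$ and no noise, and regard them as one more block. The total noise has norm at most $\eps$.

Suppose that the feasible subspace is a direct sum of subspaces of the blocks, and that the maximum $\mu$ of $|f|$ on its unit sphere is positive. A feasible unit vector with block components $\bm y^{(b)}$ satisfies $|f(\bm y)|\le\mu\sum_b\|\bm y^{(b)}\|^p$. This is less than $\mu$ unless $\bm y$ lies in a single block. By induction, every run interleaves runs on the blocks for as long as its objective is positive. It therefore contains the $m/2$ inaccurate outputs of each copy. There are at least $(m/2)\lfloor n/(2m)\rfloor\ge n/8$ of these, and each has
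\[
s_k\ge\sqrt{\gamma/(Lm)}\ge c\,\eps\sqrt{\eps+\min\{\kappa-1,1\}} . \qquad\qed
\]

\subsection{Regaining the linear rate}\label{ss:fix}
The second bound of Theorem~\ref{thm:up} shows that the loss can be repaired cheaply once the run is over. It suffices to apply one step of the tensor power method \cite{AGHKT} to each output, without orthogonalizing again.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:up}, let $\bm y_k$ be the normalization of $\hT\bm x_k\om$, or any unit vector if this is zero. With $\pi$ as in Lemma~\ref{lem:err},
\[
\frac1n\sum_{k=1}^n\min_\pm\|\bm y_k\pm\bm v_{\pi(k)}\|^2\le C(p,K)\,\eps^2 .
\]
\end{corollary}

\begin{proof}
We show that the $k$th distance is at most $C(\eps+s_k)$. This is trivial if $s_k\ge1/2$ or $\eps>2^{-p}$. Otherwise, the component of $\hT\bm x_k\om$ along $\bm v_{\pi(k)}$ has magnitude at least $2^{-(p-1)/2}-\eps\ge2^{-p}$, and the orthogonal component has norm at most $\eps+Ks_k$. Now apply $\sum_ks_k^2\le Cn\eps^2$.
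\end{proof}

\section{Conclusion}
Removing the slack from constrained deflation preserves linear error bounds up to a noise level of order $(\sum_i\lambda_i^{-2})^{-1/2}$. For well-conditioned tensors in high dimension, it replaces the linear rate by a H\"older rate, with sharp exponent $3/4$ for equal eigenvalues and $1/2$ for a fixed spread. Since the effect requires $n\gtrsim\eps^{-2}$, neither small experiments nor expansions in $\eps$ at fixed dimension can reveal it.

Like Theorem~\ref{thm:mhg}, our results concern worst-case noise and globally optimal rank-one steps. Two quantitative matters remain. The constant in Theorem~\ref{thm:up} comes from Gr\"onwall's inequality and grows quickly with $K$, whereas Theorem~\ref{thm:thr} is free of the condition number.

\begin{openq}
Does $S/n\le C(p)\,\eps/\lambda_{\min}$ hold for every spectrum?
\end{openq}

Our lower bound also extends only to slack below an unspecified positive level, while Theorem~\ref{thm:mhg} needs $\theta\gtrsim\sqrt{\eps/\lambda_{\min}}$.

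\begin{openq}
For well-conditioned tensors, what is the least slack that makes the root mean square error linear in $\eps$, uniformly in $n$?
\end{openq}

\end{document}
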